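# Hardness of Approximating Directed and Undirected Tree-Partition Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jantsch, Piribauer and Baier compute minimal witnessing subsystems of a probabilistic system along a given directed tree partition, and ask how good partitions can be found. This paper shows that, under standard complexity assumptions, near-optimal ones cannot in general be found efficiently. Directed tree-partition width is NP-hard to approximate within $2^{\log^{1-\varepsilon} n}$ for every $\varepsilon>0$. Moreover, there is a constant $\delta>0$ such that, unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm achieves width $k^{1+\delta}\,2^{\log^{1-\varepsilon} n}$ on all graphs of width $k$. Both results hold for acyclic Markov chains of in- and out-degree at most two. For the classical tree-partition width of undirected graphs of unrestricted degree, ratio $\log^{1-\varepsilon} n$ is impossible under the same assumption, and ratio $o(\log n/\log\log n)$ is impossible under the Exponential Time Hypothesis. Under either assumption, tree-partition width is therefore strictly harder to approximate than tree width.

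## 1 Introduction

A witnessing subsystem explains a lower bound on a reachability probability by exhibiting a part of the system that attains the bound on its own. Smallest witnesses are NP-hard to compute for acyclic Markov chains and easy to compute for tree-shaped ones [10]. To study the systems in between, Jantsch, Piribauer and Baier [13] introduced *directed tree partitions*, which split the states into blocks that form a rooted tree. The least possible size of a largest block is the *directed tree-partition width* ($\mathsf{dtpw}$). They proved that computing it exactly is NP-hard, and gave a witness algorithm that takes a partition as input. How to compute good partitions is the first problem they leave open. Their algorithm does not need an optimal partition, so this is a question about approximation.

Related parameters give reasons for optimism. A graph of tree width $k$ can be given a tree decomposition of width $O(k\sqrt{\log k})$ in polynomial time [9]. In an undirected graph of maximum degree $\Delta$, a tree decomposition of width $w$ can be turned into a tree partition of width $O(\Delta w)$ [7, 18, 3]. Hence the undirected *tree-partition width* ($\mathsf{tpw}$) of Seese [17] and Halin [11] is approximable within $O(\sqrt{\log k})$ when the degree is bounded.

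For arbitrary undirected graphs, tree partitions make problems tractable that remain hard under tree width [2]. Bodlaender, Groenland and Jacob [3] compute tree partitions of width $O(k^5\log k)$ in polynomial time, where $k=\mathsf{tpw}$, and show that the exact problem is XALP-complete. Bonnet [4] recently proved constant-factor hardness for tree width. We know of no earlier super-constant lower bound on the approximation ratio of $\mathsf{dtpw}$ or of $\mathsf{tpw}$.

**Contributions.** Below, $n$ is the number of vertices, $0<\varepsilon<1$ is arbitrary, and QP is deterministic quasi-polynomial time.

- Approximating $\mathsf{dtpw}$ within $2^{\log^{1-\varepsilon}n}$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, even width $k^{1+\delta}\,2^{\log^{1-\varepsilon}n}$ cannot be guaranteed, where $k=\mathsf{dtpw}$ and $\delta>0$ is an absolute constant (Theorem 6). This holds for acyclic graphs of in- and out-degree at most two. If directions are ignored, the same graphs admit an $O(\sqrt{\log k})$-approximation.
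- The undirected parameter $\mathsf{tpw}$ cannot be approximated within $\log^{1-\varepsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. Under the Exponential Time Hypothesis the bound becomes $\Omega(\log n/\log\log n)$ (Theorem 11). Both bounds exceed the ratio $O(\sqrt{\log n})$ that is achievable for tree width.

The first result comes from simulating monotone circuits by directed graphs, with depth in the partition playing the role of time (Section 3). The second comes from an intermediate cut problem whose gap is amplified by a short induction (Section 4). Only the NP-hardness statement in Theorem 6 relies on probabilistically checkable proofs. The hard instances have unbounded width, so the results make no claim about fixed $k$.

## 2 Preliminaries

**Tree partitions.** A *tree partition* of an undirected graph assigns each vertex to a node of a tree, such that the ends of every edge go to equal or adjacent nodes. The vertices at a node form its *block*, and we identify nodes with their blocks. The *width* is the largest size of a block, or its largest total weight if vertices are weighted. The minimum width is $\mathsf{tpw}(G)$.

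A *directed tree partition* of a weakly connected directed graph uses a rooted tree. For every edge $(u,v)$, the block of $v$ must be the block of $u$ or a child of it. The minimum width is $\mathsf{dtpw}(G)$. We allow empty blocks. Deleting them leaves a partition whose quotient, without loops, is a rooted tree, so this agrees with the definition in [13].

We write $\ell(v)$ for the depth of the block of $v$. The *root path* of $v$ consists of this block and its ancestors. We write $u\preceq v$ if $u$ lies on the root path of $v$, and call $u,v$ *comparable* if $u\preceq v$ or $v\preceq u$.

**Lemma 1.** *Consider a directed tree partition of width at most $K$.*

1. *If a simple directed path with $m$ edges leads from $u$ to $v$, then $u\preceq v$, the path meets every block between those of $u$ and $v$, and $\lfloor m/K\rfloor\le \ell(v)-\ell(u)\le m$.*
2. *If some vertex is reachable from both $u$ and $v$, then $u$ and $v$ are comparable.*

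*Proof.* Each edge stays in its block or moves to a child. The $m+1$ vertices of the path therefore occupy exactly $\ell(v)-\ell(u)+1$ consecutive blocks, which gives (1). In (2), both vertices lie on one root path. ∎

**Probabilistic systems.** Call a directed graph *binary* if it is acyclic, all its vertices are reachable from one source, and all in- and out-degrees are at most two. Every binary graph underlies an acyclic Markov chain with one initial state and transition probabilities in $\{1/2,1\}$.

**Approximation.** An algorithm *approximates* a parameter within $\rho$ if it returns a number between the value of the parameter and $\rho$ times that value. This covers algorithms that return a partition. The Exponential Time Hypothesis (ETH) [12] implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. Logarithms are to base two.

## 3 Hardness of directed tree-partition width

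The reduction proceeds via a standard problem on circuits, which we use in the following form.

**Definition 2 (Minimum monotone satisfying assignment).** A *layered circuit* $C$ of depth $d\ge1$ has gates in layers $0,\dots,d$. The gates of layer $0$ are the *inputs*, and layer $d$ consists of a single gate $\mathit{out}$. A gate in layer $j\ge1$ is a nonempty conjunction of *clauses*, each of which is a nonempty disjunction of gates of layer $j-1$. The *size* of $C$ is the number of gates plus the total length of all clauses. We write $\operatorname{opt}(C)$ for the least number of inputs that must be true to make $\mathit{out}$ true.

Any constant-free circuit of AND and OR gates can be layered with a polynomial increase in size and no increase in depth. The plan is:

$$\text{1-in-3-SAT}\ \longrightarrow\ \text{layered circuits of logarithmic depth}\ \longrightarrow\ \mathsf{dtpw}\text{ of binary graphs}.$$

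The second step turns a circuit of size $s$ and depth $d$ into a graph with $s^{O(d)}$ vertices whose width is only $s^{O(1)}$. A polynomial gap for shallow circuits thus becomes a gap that is polynomial in the width.

### 3.1 Hardness of the circuit problem

An instance of 1-in-3-SAT consists of $N$ variables and between one and $N$ triples of distinct variables. It asks for an assignment that makes exactly one variable in each triple true. This problem is NP-complete [16].

The circuit below reads polynomial fingerprints of an assignment. Isolating one of few candidates by hashing inside a monotone circuit is an idea of Marx [15]. Isolating one of few polynomials by an additional evaluation also appears in [1].

**Lemma 3.** *Given a 1-in-3-SAT instance and an integer $\alpha\ge N$, one can in time $\alpha^{O(1)}$ either correctly reject it, or compute a layered circuit $C$ of depth $O(\log N)$ and an integer $m\le\alpha^{O(1)}$ such that:*

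- *if the instance is satisfiable, then $\operatorname{opt}(C)\le m$;*
- *otherwise, $\operatorname{opt}(C)>\alpha m$.*

*Proof.* Put $\beta=4\alpha N$, choose a prime $p$ with $4N^2\beta^4<p\le 8N^2\beta^4$, and let $m=2Np$. For $z\in\mathbb F_p$ let $\bar z=(z,z^2,\dots,z^N)$. A *key* is a vector $\bar z$ or the characteristic vector of a triple. For $I\subseteq\{1,\dots,N\}$, $w\in\{0,1\}^I$ and a key $a$, put $a\cdot w=\sum_{i\in I}a_iw_i\in\mathbb F_p$.

Halve $\{1,\dots,N\}$ recursively, obtaining a binary tree of $2N-1$ sets $I$. The circuit has an input $y[I,z,c]$ for each such $I$ and all $z,c\in\mathbb F_p$. It has gates $Q_I[a,z;c,c']$ and $P_I[a,z;c,c']$ for all keys $a$ and all $z,c,c'\in\mathbb F_p$. A string $w\in\{0,1\}^I$ *explains* either gate if $a\cdot w=c$ and $\bar z\cdot w=c'$.

If $|I|=1$, then $Q_I[a,z;c,c']$ is a constant, which is true iff some string explains it. If $I$ has children $I_1,I_2$, then
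$$Q_I[a,z;c,c']=\bigvee_{b,b'\in\mathbb F_p}\big(P_{I_1}[a,z;b,b']\wedge P_{I_2}[a,z;c-b,c'-b']\big).$$
In both cases,
$$P_I[a,z;c,c']=Q_I[a,z;c,c']\ \wedge\bigwedge_{x\in\mathbb F_p}\ \bigvee_{b\in\mathbb F_p}\big(Q_I[\bar x,z;b,c']\wedge y[I,x,b]\big).$$
With $R=\{1,\dots,N\}$ and $a$ ranging over the vectors of the triples, the output is
$$\bigwedge_{z\in\mathbb F_p}\ \bigvee_{c'\in\mathbb F_p}\ \bigwedge_a P_R[a,z;1,c'].$$
The size is $\alpha^{O(1)}$ and the depth is $O(\log N)$.

Suppose that $w$ is a satisfying assignment. Make the inputs $y[I,z,\bar z\cdot w|_I]$ true. There are fewer than $m$ of them. By induction every gate explained by $w|_I$ is true, and hence so is the output.

Conversely, suppose that at most $\alpha m$ inputs are true and the output is true. Since $\alpha m=\beta p/2$, for each $I$ fewer than $p/2$ values $z$ have more than $\beta$ true inputs $y[I,z,\cdot]$. We construct sets $L_I\subseteq\{0,1\}^I$ and $E_I\subseteq\mathbb F_p$ with
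$$|L_I|\le\beta,\qquad |E_I|\le(2|I|-1)N\beta^4<p/2,$$
such that for every $z\notin E_I$:

- (a) the map $w\mapsto\bar z\cdot w$ is injective on $L_I$;
- (b) every true gate $P_I[a,z;c,c']$ is explained by a string in $L_I$.

Let $L'=\{0,1\}^I$ at a leaf, and $L'=L_{I_1}\times L_{I_2}$ otherwise. Let $E_I$ consist of the sets $E_{I_1},E_{I_2}$ of the children, if any, and all $z$ for which $w\mapsto\bar z\cdot w$ is not injective on $L'$. There are at most $\beta^4$ pairs of distinct strings in $L'$. Each pair collides only at the roots of a nonzero polynomial of degree at most $N$. This gives the bound on $|E_I|$. By induction, for $z\notin E_I$ every true gate $Q_I[a,z;c,c']$ is explained by a string in $L'$.

Choose $x\notin E_I$ with at most $\beta$ true inputs $y[I,x,\cdot]$, and set
$$L_I=\{w\in L' : y[I,x,\bar x\cdot w]\text{ is true}\}.$$
Injectivity at $x$ gives $|L_I|\le\beta$, and (a) is immediate.

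For (b), let $P_I[a,z;c,c']$ be true with $z\notin E_I$. Some $w\in L'$ explains $Q_I[a,z;c,c']$. Moreover, for some $b$ the input $y[I,x,b]$ is true and some $w'\in L'$ explains $Q_I[\bar x,z;b,c']$. Thus $w'\in L_I$. Since $\bar z\cdot w=c'=\bar z\cdot w'$, we have $w=w'$, which proves (b).

Now take $z\notin E_R$ and a value $c'$ that satisfies the output's conjunct for $z$. By (b), each triple vector $a$ has a string $w_a\in L_R$ with $a\cdot w_a=1$ and $\bar z\cdot w_a=c'$. By (a), these strings coincide. As $p>3$, this string is a satisfying assignment.

Finally, eliminate the constants. The output is false when all inputs are false, so it does not become the constant true. If it becomes the constant false, reject. Otherwise, layer the circuit. ∎

### 3.2 Structure of the reduction

Let $C$ be a layered circuit of depth $d$, and let $s$ be the maximum of its size and $100$. Define
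$$M=3s^2,\qquad W=50s^3,\qquad K=sW,$$
$$\Lambda_d=3sK,\qquad \Lambda_{j-1}=2K\Lambda_j\quad(1\le j\le d),$$
$$\theta_{-1}=\Lambda_0,\qquad \theta_j=\theta_{j-1}+\Lambda_j\quad(0\le j\le d).$$
Note that $\theta_j\le2\theta_{j-1}$.

Think of $\ell(v)$ as the time at which $v$ occurs. Each layer gets a clock vertex, and a gate counts as true if it occurs well before its clock. A true gate releases many heavy groups of vertices. These can leave the root path of the clock only if every clause of the gate contains a true gate. By Lemma 1, a partition of width $K$ may compress a directed path by a factor of about $K$. The geometric growth of the $\Lambda_j$ compensates for this.

A *wire* of length $L$ from $u$ to $v$ is a directed path with $L$ edges and new interior vertices. A *link* between $u$ and $v$ consists of a new sink and two wires of length $4\Lambda_0$ leading to it, one from $u$ and one from $v$. The ends of a link are comparable in every directed tree partition.

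We first build a graph $G_0$ from three kinds of parts.

1. **Frame.** There is a source $r$, there are clocks $\kappa_0,\dots,\kappa_d$, and there is one vertex for each gate. Add wires
   - from $r$ to $\kappa_0$, of length $\theta_0$;
   - from $\kappa_{j-1}$ to $\kappa_j$, of length $\Lambda_j$, for $1\le j\le d$;
   - from $r$ to each gate of layer $j$, of length $\theta_j$, for $0\le j\le d$;
   - from $\mathit{out}$ to $\kappa_d$, of length $\Lambda_d$.
2. **Inputs.** For each input $x$, add vertices $x',x''$, edges $x\to x'$ and $\kappa_0\to x''$, and $W$ links between $x'$ and $x''$.
3. **Tests.** For each gate $g$ in a layer $j\ge1$ and each clause $h_1\vee\dots\vee h_q$ of $g$, add $M$ copies of the following *test*. It has vertices $b,a_1,\dots,a_W,t,e_1,\dots,e_q$, together with
   - the edge $g\to b$ and the edges $b\to a_i\to t$ for $1\le i\le W$;
   - a wire of length $\Lambda_{j-1}$ from $h_i$ to $e_i$ for $1\le i\le q$;
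   - a link between any two consecutive members of the sequence $t,e_1,\dots,e_q,\kappa_j$.

Call $r$, the clocks, the gates and all $e_i$ the *main* vertices. There are at most $2Ms$ main vertices, at most $2Ms$ wires outside links, and at most $2Ms$ links in tests. The out-degrees of the main vertices sum to at most $8Ms$. In particular, all in- and out-degrees in $G_0$ are at most $W$.

To obtain $G$, replace the outgoing edges of each vertex of out-degree above two by a balanced binary out-tree whose leaves are its out-neighbours. Treat the incoming edges of each vertex $t$ symmetrically. No other vertex has in-degree above two. The new vertices are called *helpers* of the vertex at the root of their tree.

Each edge of $G_0$ becomes a path with at most $\lceil\log W\rceil\le s$ edges. In a wire only the first edge is affected, so a wire of length $L$ becomes a path of length between $L$ and $L+s$. The graph $G$ is binary and can be computed in time $s^{O(d)}$.

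**Lemma 4.** $\mathsf{dtpw}(G)\ge W\cdot\operatorname{opt}(C)$.

*Proof.* Since $W\cdot\operatorname{opt}(C)\le K$, it suffices to consider a partition of width at most $K$. Call a gate $g$ of layer $j$ *early* if $\ell(g)+2s<\ell(\kappa_j)$. The output is early, because Lemma 1 gives $\ell(\kappa_d)-\ell(\mathit{out})\ge\Lambda_d/K=3s$.

*Every clause of an early gate contains an early gate.* Let $g$ be early and in layer $j\ge1$. Fix a clause of $g$, and put $\lambda=\ell(g)+2s$. Let $B$ be the block of depth $\lambda$ on the root path of $\kappa_j$.

Suppose that all vertices $e_i$ in all $M$ tests for this clause have depth at least $\lambda$. Two comparable vertices of depth at least $\lambda$ have the same block at depth $\lambda$ on their root paths. Following the links from $\kappa_j$, we see that $B$ is on the root path of $e_1$ in every test.

Each $a_i$ is comparable with the vertex $e_1$ of its test, as both reach the sink of the link between $t$ and $e_1$. Also $\ell(g)\le\ell(a_i)\le\lambda$. Hence all $MW$ vertices $a_i$ lie in $B$ and its $2s$ nearest ancestors. This is impossible, since $MW=3s^2W>(2s+1)K$.

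So in some test, some $e_i$ satisfies $\ell(e_i)<\lambda<\ell(\kappa_j)$. Lemma 1 gives
$$\ell(h_i)\le\ell(e_i)-2\Lambda_j,\qquad \ell(\kappa_j)\le\ell(\kappa_{j-1})+\Lambda_j+s.$$
Therefore $\ell(h_i)+2s<\ell(\kappa_{j-1})+3s-\Lambda_j\le\ell(\kappa_{j-1})$, and $h_i$ is early.

By induction on the layers, making the early inputs true makes every early gate true. Thus at least $\operatorname{opt}(C)$ inputs are early.

*Every early input puts $W$ vertices into the block of $\kappa_0$.* Let $x$ be early, and consider a link between $x'$ and $x''$. Let $v$ be the first interior vertex, in $G_0$, of its wire from $x'$. Then $\ell(v)\le\ell(x)+2s<\ell(\kappa_0)$. The sink of the link is reachable from $\kappa_0$. By Lemma 1, the path from $v$ to this sink meets the block of $\kappa_0$. These paths are vertex-disjoint for distinct links, so the block has at least $W\cdot\operatorname{opt}(C)$ vertices. ∎

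### 3.3 Building a partition from an assignment

**Lemma 5.** $\mathsf{dtpw}(G)\le 4W\cdot\operatorname{opt}(C)$.

*Proof.* Each helper is placed with the vertex it belongs to, so it suffices to place the vertices of $G_0$. We use two rules.

*Wires.* Suppose that the ends $u\preceq v$ of a wire of length $L$ are placed, and that $D=\ell(v)-\ell(u)$ satisfies $L/2\le D\le L$. Put the $i$-th interior vertex on the root path of $v$, at depth $\ell(u)+\lceil iD/L\rceil$. This respects all edges. A block receives at most two interior vertices, and at most one if $D=L$. The block of $u$ receives none.

*Links.* Suppose that the ends $u\preceq v$ of a link are placed, with $D=\ell(v)-\ell(u)\le2\Lambda_0$. Attach a private path of $4\Lambda_0-D$ new blocks below the block of $v$. Put the sink in its last block and apply the wire rule twice. Each private block has at most four vertices. Any other block receives at most one vertex of the link, and only if it lies on the root path of $v$ strictly below $u$.

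Now fix an optimal assignment of $C$.

*Frame.* Start with a path of blocks at depths $0,\dots,\theta_d$, called the *spine*. Put $r$ at depth $0$ and $\kappa_j$ at depth $\theta_j$. Put a gate of layer $j$ at depth $\theta_{j-1}$ if it is true, and at depth $\theta_j$ otherwise. As $\theta_j\le2\theta_{j-1}$ and $\mathit{out}$ is true, the wire rule applies to every wire of the frame.

*Inputs.* Put $x''$ in a new child of the block of $\kappa_0$. Put $x'$ with $x$ if $x$ is true, and with $x''$ otherwise. The link rule applies with $D=\Lambda_0+1$ or $D=0$.

*Tests.* Consider a test for a gate $g$ in layer $j$. Attach two new paths of blocks: $A$ below the block of $g$, and $A'$ below the block of $\kappa_j$. Both end at depth $\theta_{j-1}+\Lambda_{j-1}>\theta_j$. Put $b$, all $a_i$ and $t$ in the first block of $A$. Place $e_i$ as follows:

- if $h_i$ is true, on the spine at depth $\theta_{j-1}$;
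- if $h_i$ is false, $g$ is true, and some $h_{i'}$ with $i'<i$ is true, in the last block of $A'$;
- otherwise, in the last block of $A$.

In every case $h_i\preceq e_i$ and $\ell(e_i)-\ell(h_i)=\Lambda_{j-1}$, so the wire rule applies.

If $g$ is false, then all of $t,e_1,\dots,e_q,\kappa_j$ lie on the path from the root to the end of $A$. If $g$ is true, let $h_i$ be the first true gate of the clause. Then $e_i$ lies in the block of $g$. So $t,e_1,\dots,e_i$ lie on the path from the root to the end of $A$, and $e_i,\dots,e_q,\kappa_j$ lie on the path from the root to the end of $A'$. In both cases consecutive members are comparable, and their depths differ by at most $\Lambda_{j-1}\le\Lambda_0$. Hence the link rule applies.

*Width.* Consider a block that is not private to a link. The main vertices, their helpers, the wires outside links and the links of the tests together contribute at most
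$$2Ms+8Ms+4Ms+2Ms=48s^3\le W$$
vertices. The remaining contributions are these:

- A spine block receives at most $W$ vertices for each true input, and none for a false input.
- The block of $x''$ receives at most $2W$ vertices.
- The first block of a path $A$ receives at most $3W$ vertices, namely $b$, $t$, their helpers and the $a_i$.

The width is thus at most $W+W\max\{\operatorname{opt}(C),3\}\le4W\cdot\operatorname{opt}(C)$. ∎

**Theorem 6.** *There is a constant $\delta>0$ such that the following hold for every $0<\varepsilon<1$, already for binary graphs.*

1. *Approximating $\mathsf{dtpw}$ within $2^{\log^{1-\varepsilon}n}$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial-time algorithm approximates $k=\mathsf{dtpw}$ within $k^{\delta}\,2^{\log^{1-\varepsilon}n}$.*

*Proof.* (1) Dinur and Safra [8] proved that, for every $\varepsilon'>0$, it is NP-hard to approximate the minimum satisfying assignment of a monotone depth-three formula of size $s$ within $2^{\log^{1-\varepsilon'}s}$. For such formulas $G$ has $n=s^{O(1)}$ vertices. By Lemmas 4 and 5, an algorithm as in (1) approximates $\operatorname{opt}(C)$ within $4\cdot2^{\log^{1-\varepsilon}n}$. This is at most $2^{\log^{1-\varepsilon/2}s}$ for large $s$.

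(2) Apply Lemma 3 with $\log\alpha=\lceil(\log N)^{2/\varepsilon}\rceil$, build $G$, and put $k_0=4Wm$. Then $k_0\le\alpha^c$ for an absolute constant $c$. Set $\delta=1/(2c)$. Satisfiable instances have $\mathsf{dtpw}(G)\le k_0$, and unsatisfiable ones have $\mathsf{dtpw}(G)>\alpha k_0/4$. Moreover,
$$\log n=O(\log N\cdot\log\alpha)=O\big((\log\alpha)^{1+\varepsilon/2}\big).$$
So $n$ is quasi-polynomial in $N$, and $2^{\log^{1-\varepsilon}n}=\alpha^{o(1)}$. On a satisfiable instance, the algorithm returns at most $k_0\,\alpha^{1/2+o(1)}$, which is below $\alpha k_0/4$ for large $N$. It therefore decides 1-in-3-SAT in quasi-polynomial time. ∎

## 4 Hardness of undirected tree-partition width

The preceding reduction uses the fact that a long directed path forces its ends far apart. An undirected path can be folded, so a different argument is needed. We use the following problem, a variant of the min-max $s$–$t$ cut problem of Charikar, Gupta and Schwartz [5].

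**Definition 7 (Star cut problem).** A *star system* consists of a finite set $\Omega$ of *points*, two distinct points $\bot,\top$, and a list of *stars*. A star $(c;\Gamma_1,\dots,\Gamma_D)$ has a *centre* $c\in\Omega$ and *groups* $\Gamma_i\subseteq\Omega$. A *cut* is a map $f:\Omega\to\{0,1\}$ with $f(\bot)\ne f(\top)$. The group $\Gamma_i$ is *charged* if $f(u)\ne f(c)$ for some $u\in\Gamma_i$. The *cost* of $f$ is the largest number of charged groups in one star.

The plan is:

$$\text{3-SAT}\ \longrightarrow\ \text{star cut}\ \longrightarrow\ \text{weighted }\mathsf{tpw}\ \longrightarrow\ \mathsf{tpw}.$$

### 4.1 Hardness of the star cut problem

We substitute an instance into itself repeatedly, as Kasperski and Zieliński [14] do for min-max network problems. Our obstacle is that each star compares points only with its own centre, so charges from different levels must be collected at one centre. We achieve this by letting two recursive branches compete for an additional point.

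**Lemma 8.** *Given a 3-CNF formula $\varphi$ of size $N$ and an integer $D\ge1$, one can compute in time $N^{O(D)}$ a star system such that:*

- *if $\varphi$ is satisfiable, then some cut has cost at most $1$;*
- *otherwise, every cut has cost at least $D/2$.*

*Proof.* We may assume that each clause has three distinct literals. Let $U$ consist of $\bot$, $\top$, all literals, and one element $y$ for each clause. Form the triples
$$(\top,x,\neg x),\quad(\bot,x,\neg x),\qquad(\top,l_1,y),\quad(y,l_2,l_3)$$
for each variable $x$ and each clause $l_1\vee l_2\vee l_3$ with element $y$. Let $\mathcal T$ contain these triples and, with each $\tau=(c,u,v)$, also $\bar\tau=(c,v,u)$.

A map $a:U\to\{0,1\}$ *violates* $(c,u,v)$ if $a(u)=a(v)\ne a(c)$. This condition is invariant under complementing $a$. When $a(\bot)=0$ and $a(\top)=1$, the first two triples say that opposite literals have opposite values, and the last two imply that the clause is true. Conversely, a satisfying assignment extends by $a(y)=a(l_2)\vee a(l_3)$. So $\varphi$ is satisfiable iff some $a$ with $a(\bot)\ne a(\top)$ violates no triple.

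*The system.* A *name* is a string $\pi x$, where $\pi$ is a word over $\mathcal T$ of length at most $D$ and $x\in U$. Names denote points, subject to the identifications
$$\pi\tau\bot=\pi c,\qquad \pi\tau\top=\pi u\qquad\text{for }\tau=(c,u,v).\tag{1}$$
Each name is identified in (1) with at most one shorter name, so the elements of $U$ remain distinct points.

A name $\pi x$ is *full* if $|\pi|=D$ and $x\in\{\bot,\top\}$. For every unordered pair of full names of the form
$$P=\pi\,\tau\,\sigma\,x,\qquad Q=\pi\,\bar\tau\,\sigma'\,x',\tag{2}$$
add a new point $F_{\{P,Q\}}$, of *level* $|\pi|+1$. Each full name $P$ has one star. Its centre is the point denoted by $P$, and its $i$-th group consists of all points $F_{\{P,Q\}}$ of level $i$. The system has size $N^{O(D)}$.

*Satisfiable formulas.* Let $a$ violate no triple, with $a(\bot)=0$ and $a(\top)=1$. Put $f(x)=a(x)$ for $x\in U$. For $\tau=(c,u,v)$ and a name $\tau w$, put
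$$f(\tau w)=\begin{cases}a(c)&\text{if }f(w)=0,\\ a(u)&\text{if }f(w)=1.\end{cases}$$
This respects (1). Call $\tau$ *active* if $a(c)\ne a(u)$. If $\tau$ is inactive, then $f(\tau w)=a(c)$ for every $w$. Since $a$ violates no triple, at most one of $\tau,\bar\tau$ is active.

For $P,Q$ as in (2), give $F_{\{P,Q\}}$ the value $f(P)$ if $\tau$ is active, and the value $f(Q)$ if $\bar\tau$ is active. If neither is active, then $f(P)=f(Q)$, and we use this common value.

Suppose that $f(F_{\{P,Q\}})\ne f(P)$. Then $\tau$ is inactive and $f(P)\ne f(Q)$. The latter forces all letters of the common prefix $\pi$ to be active. So the level $|\pi|+1$ is the position of the first inactive letter of $P$. Hence at most one group in the star of $P$ is charged.

*Unsatisfiable formulas.* Let $f$ be any cut. Call a word $\pi$ *split* if $f(\pi\bot)\ne f(\pi\top)$. We prove the following claim by downward induction on $|\pi|$.

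> Every split word $\pi$ extends to a split word $\omega$ of length $D$ such that, for every $i$ with $|\pi|<i\le D$, the $i$-th group is charged in the star of $\omega\bot$ or in the star of $\omega\top$.

For $|\pi|=D$ there is nothing to prove. Otherwise the map $x\mapsto f(\pi x)$ separates $\bot$ from $\top$, so it violates some triple $\tau$. By (1), both $\pi\tau$ and $\pi\bar\tau$ are split. The induction hypothesis extends them to words $\omega$ and $\omega'$.

Since these words are split, we can choose $P\in\{\omega\bot,\omega\top\}$ with $f(P)=0$ and $Q\in\{\omega'\bot,\omega'\top\}$ with $f(Q)=1$. The point $F_{\{P,Q\}}$ has level $|\pi|+1$, and its value differs from $f(P)$ or from $f(Q)$. In the first case $\omega$ is the required extension of $\pi$, and in the second case $\omega'$ is.

The empty word is split. The claim thus yields two stars that together have at least $D$ charged groups. ∎

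### 4.2 Structure of the reduction

**Lemma 9.** *Given a star system and an integer $K\ge1$ in unary, one can compute in polynomial time a vertex-weighted graph $H$ such that:*

1. *if some cut has cost at most $1$, then $H$ has a tree partition of width at most $2$;*
2. *if $H$ has a tree partition of width at most $K$, then some cut has cost at most $2K$.*

*All weights lie in $\{0,1/\mu,1\}$ for a polynomially bounded integer $\mu$.*

*Proof.* Let $m=8K|\Omega|+1$ and $\mu=m|\Omega|$. Take a vertex $r$ of weight $0$, adjacent to *terminals* $T_1,\dots,T_m$ of weight $1$. For each pair $i<j$, take a copy of $\Omega$ in which $\bot$ is $T_i$ and $\top$ is $T_j$. The other points of the copy are new *light* vertices of weight $1/\mu$.

For every star $(c;\Gamma_1,\dots,\Gamma_D)$ in every copy, add $2K+1$ *counters*. A counter consists of

- a vertex $z$ of weight $1$, adjacent to $c$;
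- for each group $\Gamma$, a vertex $h_\Gamma$ of weight $1$, adjacent to $z$;
- for each group $\Gamma$ and each $u\in\Gamma$, a path $h_\Gamma-x-y-u$ with new vertices $x,y$ of weight $0$.

(1) Let $f$ have cost at most $1$. Put $r$ in the root block, and give it children $B_1,\dots,B_m$. In the copy for $i<j$, put the points with value $f(\bot)$ in $B_i$ and the others in $B_j$. For each counter, put $z$ in a new child of the block of $c$. Treat each group $\Gamma$ as follows.

- If $\Gamma$ is charged, put $h_\Gamma$ with $z$, its vertices $x$ with $c$, and its vertices $y$ in the root block.
- Otherwise, all of $\Gamma$ lies in the block of $c$. Put the vertices $y$ with $c$, the vertices $x$ with $z$, and $h_\Gamma$ in a new child of the block of $z$.

Every edge joins equal or adjacent blocks. The root block has weight $0$. Each $B_i$ contains one terminal and fewer than $\mu$ light vertices. The block of $z$ contains at most one vertex $h_\Gamma$. So the width is at most $2$.

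(2) Root the given partition at the block of $r$. At most $K$ terminals lie in the root block. The others have depth one, with at most $K$ in any block. Hence the number of pairs of terminals in two different children of the root is at least
$$(m-K)(m-2K)/2\ \ge\ m^2/8\ >\ K\mu .$$
The root block contains at most $K\mu$ light vertices, and each belongs to only one copy. So for one such pair $T_i,T_j$, no point of its copy of $\Omega$ lies in the root block. In this copy, let $f(u)=1$ iff $u$ lies in the subtree rooted at the block of $T_j$. Then $f$ is a cut.

Fix a star of this copy, with centre $c$. At most $K$ of its counters have a vertex of weight $1$ in the root block. If the vertex $z$ of a counter has depth one, then it lies in the unique block of depth one on the root path of $c$. This also happens for at most $K$ counters. So in some counter, $z$ has depth at least two and no $h_\Gamma$ lies in the root block.

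Let $\Gamma$ be charged because of $u\in\Gamma$. The path $c-z-h_\Gamma-x-y-u$ in this counter has exactly one end in the subtree of $T_j$, so it meets the root block. It can do so only at $x$ or $y$. Thus $h_\Gamma$ has depth at most two. Being adjacent to $z$, it lies in the block of $z$ or in the parent of that block. These two blocks have total weight at most $2K$, so at most $2K$ groups are charged. ∎

It remains to remove the weights.

**Lemma 10.** *Given a 3-CNF formula $\varphi$ of size $N$ and an integer $K\ge1$, one can compute in time $N^{O(K)}$ an unweighted graph $G$ and an integer $Z$ such that $\mathsf{tpw}(G)\le3Z$ if $\varphi$ is satisfiable, and $\mathsf{tpw}(G)>KZ/2$ otherwise.*

*Proof.* Apply Lemma 8 with $D=4K+1$, and then Lemma 9. The resulting graph $H$ has width at most $2$ if $\varphi$ is satisfiable, and width above $K$ otherwise.

Let $Z=\mu\,|V(H)|$. Replace each vertex of weight $w$ by a clique of size $\max\{1,wZ\}$, and join the cliques of adjacent vertices completely. A partition of $H$ of width at most $2$ gives one of $G$ of width at most $2Z+|V(H)|\le3Z$.

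Conversely, take a tree partition of $G$ of width $k$. Any clique lies in one block or in two adjacent blocks. Assign each vertex of $H$ to a block that contains at least half of its clique. The cliques of two adjacent vertices together form a clique, so this is a tree partition of $H$. Its width is at most $2k/Z$. ∎

**Theorem 11.** *The following hold for polynomial-time approximation of $\mathsf{tpw}$ on undirected graphs with $n$ vertices.*

1. *Unless $\mathrm P=\mathrm{NP}$, no constant ratio is achievable.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, ratio $\log^{1-\varepsilon}n$ is not achievable for any $0<\varepsilon<1$.*
3. *There is a constant $c>0$ such that, under ETH, ratio $c\log n/\log\log n$ is not achievable.*

*Proof.* In Lemma 10 we have $\log n=O(K\log N)$, and any ratio of at most $K/6$ decides 3-SAT, which is NP-complete [6].

For (1), take $K$ constant.

For (2), take $K=\lceil(\log N)^{2/\varepsilon}\rceil$. Then $n$ is quasi-polynomial in $N$, and $\log^{1-\varepsilon}n=O(K^{(1+\varepsilon/2)(1-\varepsilon)})=o(K)$.

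For (3), take $K=\lceil N^{1/4}\rceil$. Then $\log n=O(K\log K)$, so $\log n/\log\log n=O(K)$, and the stated ratio is at most $K/6$ if $c$ is small enough. A formula with $v$ variables has $O(v^3)$ distinct clauses. The total running time $2^{O(N^{1/4}\log N)}$ is therefore $2^{o(v)}$. ∎

## 5 Conclusion

Under the stated assumptions, tree partitions cannot be approximated as well as tree decompositions. For directed graphs the loss is polynomial in the optimal width, even for acyclic Markov chains of in- and out-degree at most two. For undirected graphs it is nearly logarithmic in the number of vertices. An efficient method that supplies the witness algorithm of [13] with near-optimal partitions must therefore rely on further information, such as very small width or the structure of the model's description.

The exponent $\delta$ in Theorem 6 is small, and we have not tried to optimise it. We also do not prove matching upper bounds. Two questions remain open here: whether a directed tree partition of width $(k\log n)^{O(1)}$ can be found in polynomial time, and whether $\mathsf{tpw}$ admits a polylogarithmic approximation.
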